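# One attention block suffices: sharp context lengths and convergence rates for AttnPINNs

Claude

*Autonomous unpublished manuscript*

Numerical schemes come with error estimates that tell the user how to choose a discretization. For networks that combine physical equations with self-attention, the corresponding choices are the context window and the number of attention blocks. We determine which windows give convergence of AttnPINNs, in which Sobolev norms, and at what rate.

**Outline.** Section 1 reviews earlier work. Section 2 contains the framework, the theorems and their proofs. Section 3 applies them to model equations, and Section 4 discusses their scope.

## 1 Introduction

### 1.1 PINNs and AttnPINNs

Consider

$$\mathcal A[u]=0\ \text{ in }\Omega=\Omega_0\times(0,T),\qquad \mathcal I[u]=0\ \text{ at }t=0,\qquad \mathcal B[u]=0\ \text{ on }\partial\Omega_0\times(0,T), \tag{1}$$

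where $\Omega_0\subset\mathbb R^d$ is a bounded Lipschitz domain. A physics-informed neural network (PINN) [2] minimizes a positively weighted sum $\mathcal L$ of the squared $L^2$ norms of these residuals. It can fail even for linear convection [3], which has motivated sequence models such as PINNsFormer [4].

The AttnPINNs of Song and Yan [1] feed $N$ delayed values of a frozen, pre-trained PINN $u_p$ into $M$ attention blocks. The convergence theorem of [1] concerns scalar $u$ and assumes that $u_p$ is $\varepsilon_p$-accurate near $t=0$. It asserts that some $M$ and some parameters give

$$\|u_{\rm Attn}-u\|_{L^2(\Omega)}^2\le O(\Delta t^N)+O(\varepsilon)+O(\varepsilon_p). \tag{2}$$

Following [5], the argument spends one block on each Adams–Bashforth step, so $M$ is of order $T/\Delta t$. It does not bound the network size.

Accuracy near $t=0$ cannot by itself force a small error. Take the convection solution $u=\sin(x-\beta t)$ on $(0,2\pi)\times(0,1)$, and let $u_p$ be $\sin x$ or a network in $x$ alone that approximates it. Every output built from time delays is then independent of $t$. Projecting $u$ onto such functions shows that the squared error is at least $\pi(1-4/\beta^2)$ for all $N,M,\Delta t$. Some pre-trained networks must therefore be excluded. We exclude only a null set of parameters, and we assume no accuracy.

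### 1.2 Contributions

For scalar equations our results are as follows. Systems are treated as well.

- **Convergence with one block.** If $N\ge d+2$, then $M=1$ gives arbitrarily small $L^2$ error at any fixed $\Delta t$. The terms $\Delta t^N$ and $\varepsilon_p$ in (2) disappear.
- **Rates.** Error $\varepsilon$ needs polylogarithmically many parameters for analytic solutions, and $\varepsilon^{-(d+1)/r}$ up to logarithms for $C^r$ solutions.
- **A sharp criterion.** One explicit integer attached to the window decides convergence in $W^{k,p}$. For well-chosen delays and $k\ge1$, the least context length is $\min\{d+1+\lceil kp\rceil,\,2d+3\}$.
- **An obstruction for equal spacing.** For $d\ge1$, the equally spaced delays of [1] reach $H^1$. They fail in $H^2$ and in the uniform norm on an open set of pre-trained networks, however large $N$ and $M$ are.

### 1.3 Self-attention, delay embeddings and approximation

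Universality theorems for transformers [6] concern functions of the input sequence, and rates for tanh networks [7] assume that the network receives $(x,t)$. The trainable part of an AttnPINN sees only values of $u_p$, so the question is whether those values determine $(x,t)$.

The closest results are delay embedding theorems. In dimension $n$, a typical observable gives an embedding with $2n+1$ ordered delays [8, 9]. With $n+1$ delays it gives a map that is injective [10], and locally a diffeomorphism [11], almost everywhere. Our criterion fills in the Sobolev scale between these thresholds. It also accounts for the loss of order in attention, which changes the answer, and it holds within a fixed network architecture.

We borrow the following ideas:

- Power sums encode multisets, as in [12].
- The dimension count for generic neurons follows the finite witness method of [13].
- Consecutive sliding windows differ only by an entering and a leaving token. This structure is exploited for another purpose in [14].
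- The cutoff argument is the classical one for sets of zero capacity [15].
- We use the tanh arithmetic and partitions of unity of [7], and shifted grids as in [16].

Related uses of circuits and o-minimal geometry in network approximation appear in [17, 18].

## 2 AttnPINNs and their convergence

### 2.1 The framework

Write $z=(x,t)$ and $n=d+1$, and let $u$ take values in $\mathbb R^q$. A *stencil* is a set $S=\{s_1,\dots,s_N\}\subset\mathbb R^n$ of $N\ge2$ distinct offsets. The tokens are $y_j(z)=u_p(z+s_j)$. The operator $\mathcal G_1$ of [1] has $s_j=(0,-j\Delta t)$, and its operator $\mathcal G_2$ with fixed offsets is also covered.

The architecture is that of [1]:

$$U^{(0)}=(y_N,\dots,y_1)^\top W_L\in\mathbb R^{N\times D_m},$$

$$U^{(i+1)}=U^{(i)}+\operatorname{softmax}\!\Big(\mathcal F_{\rm q}(U^{(i)})\mathcal F_{\rm k}(U^{(i)})^\top/\sqrt{D_m}\Big)\mathcal F_{\rm v}(U^{(i)}),\qquad u_{\rm Attn}=\mathcal P(U^{(M)})[N,\cdot].$$

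The maps $\mathcal F_{\rm q},\mathcal F_{\rm k},\mathcal F_{\rm v},\mathcal P$ are tanh networks acting on each row, and their sizes are free. There is no positional encoding.

Put $S'=S\setminus\{s_1\}$ and define, for $h\neq0$,

$$\rho(h)=N-|S'\cap(S'+h)|-\mathbf 1\{s_1+h\in S'\text{ and }s_1-h\in S'\}.$$

The *collision index* of the stencil is

$$c=\min\Big\{qN-n,\ \ q\min_{h\ne0}\rho(h)\Big\}. \tag{3}$$

Let $k\ge0$ be an integer and $1<p\le\infty$. We call $(k,p)$ **admissible** if

$$c>n,\qquad\text{or}\qquad c\ge1,\quad p<\infty,\quad kp\le c. \tag{4}$$

For $p=\infty$, we read $W^{k,p}(\Omega)$ as the restrictions of $C^k(\mathbb R^n)$ functions, with the $C^k(\overline\Omega)$ norm.

### 2.2 Convergence analysis

**Problem setup.** Fix a closed cube $Q$ centered at $0$ whose interior contains $\overline\Omega$. Let $\varphi(y)=(y^\alpha)_{1\le|\alpha|\le N-1}$ and

$$\Phi(z)=\Big(y_1(z),\ \frac1N\sum_{j=1}^N\varphi(y_j(z))\Big)\in\mathbb R^D,\qquad D=q-1+\binom{N-1+q}{q}.$$

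For scalar equations, $D=N$.

**Assumption 1.** The lifting dimension satisfies $D_m\ge D$. The network $u_p$ has one or more tanh hidden layers of common width $m\ge\max\{n,qN\}$. Its parameters lie outside the Lebesgue null set of Lemma 2.

Any pre-trained network of this shape meets the last condition almost surely after an arbitrarily small Gaussian perturbation.

"Subanalytic" will mean globally subanalytic. This class contains analytic functions restricted to compact boxes and is closed under first-order definitions. A *constructible* function is a polynomial in subanalytic functions and in logarithms of positive ones. We use four published facts.

- **(F1)** Dimensions of subanalytic sets add over base and fibers, after splitting the base by fiber dimension. A real-valued subanalytic function of $\delta>0$ is $O(\delta^{-A})$ for some $A$ as $\delta\to0$ [19].
- **(F2)** The $\delta$-neighborhood of a compact subanalytic set in $\mathbb R^n$ of dimension at most $n-c$ has measure $O(\delta^c)$ [20].
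- **(F3)** A subanalytic function is given by terms on finitely many pieces, each described by sign conditions on terms. A *term* is a finite composition of polynomials, reciprocals, roots, and functions analytic near $[-1,1]^j$ and restricted to that cube. Each operation is set to zero outside its domain [21, 22].
- **(F4)** Parametric integrals of integrable constructible functions are constructible. A constructible function tending to $0$ as $R\to\infty$ is $O(R^{-a})$ for some $a>0$ [23, Theorem 1.3 and Proposition 1.5].

**The ability of self-attention.** The map $\Phi$ carries exactly the information available to the architecture.

**Lemma 1.**

1. *$\Phi(z)=\Phi(z')$ if and only if $y_1$ and the multiset $\{y_2,\dots,y_N\}$ agree at $z$ and $z'$. In that case every AttnPINN has $u_{\rm Attn}(z)=u_{\rm Attn}(z')$.*
2. *If $D\Phi(z)v=0$, then $Dy_1(z)v=0$. Moreover $\sum_{j\in I}Dy_j(z)v=0$ for each class $I$ in the partition of $\{2,\dots,N\}$ by the value of $y_j(z)$.*
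3. *For tanh networks $\tilde\varphi:\mathbb R^q\to\mathbb R^{D-q}$ and $G:\mathbb R^D\to\mathbb R^q$, the function $G\big(y_1,\frac1N\sum_j\tilde\varphi(y_j)\big)$ is an AttnPINN with $M=1$.*

*Proof.* The value of $\Phi$ determines $y_1$ and $\sum_{j\ge2}R(a\cdot y_j)$ for every $a\in\mathbb R^q$ and every polynomial $R$ of degree at most $N-1$. Newton's identities recover the multiset of the numbers $a\cdot y_j$, $j\ge2$. Choosing $a$ to separate the finitely many token values gives the equivalence in (1). Every block commutes with row permutations, which gives the rest of (1).

For (2), the first component of $\Phi$ gives $Dy_1v=0$. Hence $\sum_{j\ge2}R'(a\cdot y_j)\,a\cdot Dy_jv=0$. For separating $a$, Lagrange interpolation lets $R'$ select one class. Such $a$ are dense, so the sum over that class vanishes.

For (3), take $W_L=(I_q,0)$, $\mathcal F_{\rm q}=\mathcal F_{\rm k}=0$, $\mathcal F_{\rm v}(y,\cdot)=(0,\tilde\varphi(y))$ and $\mathcal P=G$, padding with zeros. ∎

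Let $B$ be the set of $z\in Q$ such that $D\Phi(z)$ is not injective, or $\Phi(z)=\Phi(z')$ for some other $z'\in Q$. It is subanalytic. It is also compact, because a limit of colliding pairs is either a colliding pair or a point where $D\Phi$ is not injective.

**Lemma 2.** *Let $m\ge\max\{n,qN\}$. For almost every parameter vector $\vartheta$ of $u_p$, we have $\dim B\le n-c$. In particular, $B=\emptyset$ if $c>n$.*

*Proof.* It suffices to let $\vartheta$ range over a bounded box in $\mathbb R^P$, so that all sets below are subanalytic. Write

$$u_p=b_0+\sum_{i=1}^m C_i\tanh(w_i\cdot H+b_i),\qquad C_i\in\mathbb R^q,$$

where $H$ is the map formed by the earlier layers, or the identity if there are none. Outside a proper algebraic set their weight matrices are injective, and then $H$ is an injective immersion.

*Step 1: independent conditions have the expected codimension.* Let $\ell_1,\dots,\ell_r$, with $r\le N$, be linearly independent functionals that annihilate constants. Suppose each is a finite combination of point values and first derivatives. We claim that $\{\vartheta:\ell_j(u_p)=0\text{ for all }j\}$ has codimension at least $qr$.

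A nontrivial combination of the $\ell_j$ has the form $f\mapsto\sum_i[\alpha_if(p_i)+Df(p_i)v_i]$, with distinct $p_i$ and some $(\alpha_i,v_i)\ne0$. Choose $w$ so that the numbers $w\cdot H(p_i)$ are distinct and $w\cdot DH(p_i)v_i\neq0$ whenever $v_i\ne0$. Applied to $\tanh(w\cdot H+b)$, the combination is a meromorphic function of $b$ with a pole at some $\sqrt{-1}\,\pi/2-w\cdot H(p_i)$. So it is not identically zero.

Thus the analytic map $a(w,b)=(\ell_j[\tanh(w\cdot H+b)])_{j\le r}$ lies in any given proper subspace only on a set of codimension at least one. Let $A$ be the matrix with columns $a(w_i,b_i)$. The conditions read $AC=0$ with $C\in\mathbb R^{m\times q}$. Where $A$ has rank $r$, they have codimension $qr$. Where it has rank $r'<r$, some $r'$ columns span the other $m-r'$, so the codimension is at least $(m-r')+qr'\ge m\ge qr$. The claim follows.

*Step 2: collisions.* Suppose $\Phi(z)=\Phi(z+h)$ with $h\ne0$. Cancel the sample points common to the two multisets in Lemma 1. This leaves a bijection $\mu:S'\setminus(S'+h)\to(S'+h)\setminus S'$ with

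$$u_p(z+s)=u_p(z+\mu(s))\ \text{ for all }s\in S'\setminus(S'+h),\qquad u_p(z+s_1)=u_p(z+s_1+h). \tag{5}$$

The equations of the first group involve disjoint pairs of points, so they are independent. The last equation depends on them exactly when $\mu(s_1+h)=s_1$. Such a $\mu$ exists exactly when both $s_1\pm h$ lie in $S'$. Hence (5) has rank at least $\rho(h)$, with equality for some $\mu$.

Outside the finite set $S-S$ we have $\rho(h)=N$. By Step 1 and (F1), the set of colliding triples $(\vartheta,z,h)$ has dimension at most

$$P+\max\{2n-qN,\ n-q\min\rho\}=P+n-c.$$

*Step 3: singular points.* Suppose $D\Phi(z)v=0$ with $|v|=1$, and let the partition in Lemma 1(2) have $j$ classes. We get $N-1-j$ equalities between values and $j+1$ conditions on derivatives. These $N$ functionals are independent, and there are finitely many partitions. So the set of such $(\vartheta,z,v)$ has dimension at most $P+2n-1-qN<P+n-c$.

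By (F1), for almost every $\vartheta$ both fibers have dimension at most $n-c$. Their projections to $z$ cover $B$. ∎

From now on let $c\ge1$ and let $\delta$ be small. Put

$$K_\delta=\{z\in Q:\operatorname{dist}(z,B\cup\partial Q)\ge\delta\},\qquad \chi_\delta=\mathbf 1_{K_{2\delta}}*\kappa_\delta,$$

where $\kappa_\delta$ is $(1-|z|^2/\delta^2)_+^{k+2}$ normalized to have integral one. Then $\chi_\delta$ is supported in $K_\delta$, equals $1$ on $K_{3\delta}$, and satisfies $|\partial^\alpha\chi_\delta|\le C\delta^{-|\alpha|}$ for $|\alpha|\le k+1$. Lemma 2 and (F2) give

$$\|1-\chi_\delta\|_{W^{k,p}(\Omega)}\le C\delta^{c/p-k}\quad(p<\infty),\qquad \chi_\delta=1\text{ on }\Omega\ \text{ if }c>n. \tag{6}$$

Call a family $g_\delta\in C^{k+1}(\mathbb R^D)$ *tame* if $\|g_\delta\|_{C^{k+1}}\le\delta^{-A}$ for some $A$ and all small $\delta$, and if $\partial^\alpha g_\delta(Y)$ is constructible in $(Y,\delta)$ for $|\alpha|\le k$.

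**Lemma 3.** *For $f\in C^{k+1}(\mathbb R^n)$ there is $E_\delta f\in C^{k+1}(\mathbb R^D)$ with $(E_\delta f)\circ\Phi=\chi_\delta f$ on $Q$. If $f$ is subanalytic, the family $E_\delta f$ is tame.*

*Proof.* Let $\Pi(Y)$ be the lexicographically least minimizer of $|\Phi(z)-Y|$ over $Q$. This map is subanalytic.

Let $z_0\in\operatorname{int}Q\setminus B$. As $Y\to\Phi(z_0)$, all minimizers tend to $z_0$ by compactness. They solve $D\Phi(z)^\top(\Phi(z)-Y)=0$, whose $z$-Jacobian at $(z_0,\Phi(z_0))$ is the invertible matrix $D\Phi^\top D\Phi$. By the implicit function theorem, $\Pi$ is analytic near $\Phi(z_0)$.

Let $O$ be the open subanalytic set of points near which $\Pi$ is $C^{k+1}$. Set $r_\delta=\frac12\min\{1,\operatorname{dist}(\Phi(K_\delta),O^c)\}>0$ and

$$E_\delta f(Y)=(\chi_\delta f)(\Pi(Y))\,\Big(1-\frac{|Y-\Phi(\Pi(Y))|^2}{r_\delta^2}\Big)_+^{k+2}. \tag{7}$$

Its support lies in the closed $r_\delta$-neighborhood of $\Phi(K_\delta)$, a compact subset of $O$. Hence it is $C^{k+1}$.

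If $z\in Q\setminus B$, then $\Pi(\Phi(z))=z$ and the identity holds. If $z\in B$, then $\Pi(\Phi(z))\in B$ and both sides vanish.

The number $1/r_\delta$ and the $C^{k+1}$ norm of $\Pi$ on that compact neighborhood are finite subanalytic functions of $\delta$. So (F1) gives the norm bound. By (F4), the derivatives of $\chi_\delta$ are constructible in $(z,\delta)$. The chain rule on $O$ gives constructibility of the derivatives of (7), which vanish off $O$. ∎

**Theorem 1 (Convergence).** *Let Assumption 1 hold and let $(k,p)$ be admissible. For every $u\in W^{k,p}(\Omega)$ and $\varepsilon>0$, there is an AttnPINN with $M=1$, using the given $u_p$ and the given stencil, such that*

$$\|u_{\rm Attn}-u\|_{W^{k,p}(\Omega)}\le\varepsilon.$$

*Proof.* Tanh networks are dense in $C^k$ on compact cubes [24]. By Lemma 1(3), the closure of the one-block outputs therefore contains $g\circ\Phi$ for every $g\in C^{k+1}$. By Lemma 3, it contains all linear combinations of the functions $\chi_\delta f$ with $f$ smooth. Smooth functions are dense in $W^{k,p}(\Omega)$, so it suffices to approximate the constant $1$ by linear combinations of the $\chi_\delta$.

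If $c>n$ or $kp<c$, this is (6). If $kp=c$, take $\psi_J=J^{-1}\sum_{j=1}^J\chi_{4^{-j}\delta}$. On $\Omega$, the positive-order derivatives of the summands have disjoint supports, and their $L^p$ norms are bounded by (6). The derivatives of $\psi_J$ thus have norm $O(J^{1/p-1})$. Also $\|1-\psi_J\|_{L^p}=O(1/J)$. Both tend to zero because $p>1$. ∎

### 2.3 Convergence rates

The inverse of $\Phi$ is singular near $\Phi(B)$. We show that it can nevertheless be computed at polylogarithmic cost.

A *program* is a finite list of instructions. Each applies an affine map, a product of two numbers, $\tanh$ or $\sin$ to the inputs and earlier results. As $\eta\to0$, a quantity is *moderate* if it is at most $\exp(\log^C(1/\eta))$ for some $C$. A family of programs or networks is *cheap* on a box if it has at most $\log^C(1/\eta)$ instructions or neurons, and its coefficients and intermediate values on the box are moderate. Replacing $\eta$ by a fixed power does not change these notions.

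**Lemma 4.** *A cheap program has moderate $C^{k+1}$ norm. For any moderate $\Lambda$, it is within $1/\Lambda$ in $C^k$ of a cheap tanh network.*

*Proof.* Suppose all results so far satisfy $|\partial^\alpha v|\le a^{|\alpha|}$ for $1\le|\alpha|\le k+1$. By the chain rule, the next instruction multiplies $a$ by at most a fixed moderate factor. This proves the first claim.

Let a moderate $R\ge1$ bound all arguments with a margin. First replace $\sin x$ by $\operatorname{Im}(1+\sqrt{-1}\,x/2^J)^{2^J}$, computed by $J$ squarings. For $2^J\ge4R^2$, the error on $[-R,R]$ is $O(R^22^{-J})$, and all derivatives and intermediate values are bounded by $2$.

Next write products through squares, carry values across layers by identity maps, and substitute

$$x\approx\frac{\tanh\gamma x}{\gamma},\qquad x^2\approx\frac{\tanh(1+\gamma x)-2\tanh1+\tanh(1-\gamma x)}{\gamma^2\tanh''1}.$$

The errors are $O(\gamma^2R^4)$. The derivatives of orders $1$ to $k+1$ are $O(R)$, uniformly in $\gamma\le1$.

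In each of the two stages, local errors are amplified by a moderate factor. The total error $e$ also has a moderate $C^{k+1}$ bound independent of the accuracy parameter. The inequality $\|e\|_{C^k}\le C\|e\|_{C^0}^{1/(k+1)}\|e\|_{C^{k+1}}^{k/(k+1)}$ shows that a polylogarithmic $J$, and then a moderate $1/\gamma$, suffice. ∎

**Lemma 5.** *A constructible function on a box is within $\eta$ of a cheap program outside a set of measure at most $\eta$.*

*Proof.* For subanalytic $f$, the measure of $\{0<|f|<1/R\}\cup\{|f|>R\}$ tends to zero as $R\to\infty$. By (F4), it is at most $\eta^2$ for some $R=\eta^{-C}$. Discard these sets for the finitely many functions involved.

The asserted property is preserved by the following operations, once their arguments are approximated to a sufficiently high power of $\eta$.

(a) *Polynomials.* The arguments are bounded by $R$ outside the discarded set.

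(b) *Signs.* If $|\tilde f-f|\le1/(4R)$, use $\frac12\sum_\pm\tanh\big(\lambda(\tilde f\pm\frac1{2R})\big)$ with $\lambda=CR\log(1/\eta)$.

(c) *Functions analytic near $[-1,1]^j$, with arguments in that cube.* Use a Chebyshev truncation of degree $O(\log(1/\eta))$ on a slightly larger cube. Its coefficients are moderate.

(d) *Reciprocals, roots and logarithms of positive arguments.* For $2^i\in[1/(8R),8R]$, take a Chebyshev truncation $p_i$ of degree $O(\log(1/\eta))$ with error $\eta^2$ on $[2^{i-1},2^{i+2}]$. On $[1/(2R),2R]$, use

$$\sum_i\tfrac12\big[\tanh\lambda(x-2^i)-\tanh\lambda(x-2^{i+1})\big]p_i(x).$$

The weights are nonnegative and telescope to $1+O(e^{-\lambda/(8R)})$. Outside the interval of $p_i$, its weight is at most $e^{-\lambda/(8R)}$ while $p_i$ is moderate. So $\lambda=R\log^C(1/\eta)$ suffices.

Each construction has moderate values on all moderate inputs, including at discarded points.

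Signs give the indicators of the pieces in (F3). They also reduce each operation in a term to (c) or (d): replace an argument outside the domain by a fixed one inside it, and multiply by the indicator of the domain. Reciprocals of negative numbers are handled by the sign. Induction on terms now covers subanalytic functions, and (d) and (a) cover constructible ones. ∎

The next lemma removes the exceptional set and controls derivatives.

**Lemma 6.** *Let $g_\delta$ be a tame family, possibly vector-valued, and let $K$ be a cube. For small $\eta\le\delta_1$, there are $\delta\in[\delta_1,2\delta_1]$ and a program $G$, cheap uniformly in $\delta_1$, with $\|G-g_\delta\|_{C^k(K)}\le\eta$.*

*Proof.* Put $\tau=\eta^{A+2}$ and $\zeta=\tau^{D+k+2}$, and let $K'$ be $K$ enlarged by $1$. Apply Lemma 5 in the variables $(Y,\delta)$, and then Fubini's theorem. This gives $\delta\in[\delta_1,2\delta_1]$ and cheap programs $G_\alpha$, $|\alpha|\le k$, such that

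$$|G_\alpha-\partial^\alpha g_\delta|\le\zeta\ \text{ on }K'\setminus E,\qquad |E|\le\zeta/\delta_1\le\tau^{D+1}.$$

*Rounding.* Let $\sigma(x)=x-\sin(2\pi x)/(2\pi)$. This map is increasing, fixes the integers and commutes with integer shifts. So its $J$-th iterate satisfies $|\sigma^J(x)-x|\le1$.

The power series gives $|\sigma(x)|\le|x|/2$ for complex $|x|\le1/4$. By Cauchy's estimates, $\sigma^J$ is within $C2^{-J}$ of the integer $\nu$ in $C^k([\nu-\frac18,\nu+\frac18])$.

*Weights.* Let

$$w(x)=\frac{\cos^{2L}(\pi x)}{(L+1)4^{-L}\binom{2L}{L}}.$$

This is a trigonometric polynomial of degree $L$ in $2\pi x$ with mean $1/(L+1)$. Hence $\sum_{i=0}^Lw(x-\frac i{L+1})=1$. The denominator is at least $1/2$. So the derivatives of order at most $k$ are $O(L^k)$ everywhere, and $O(L^k\cos^{2L-k}(\pi/8))$ where $\operatorname{dist}(x,\mathbb Z)\ge1/8$.

*Construction.* For $a\in b+\frac1{L+1}\{0,\dots,L\}^D$, define

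$$w_a(Y)=\prod_iw(Y_i/\tau-a_i),\qquad R_a(Y)=\tau\big(a+\sigma^J(Y/\tau-a)\big),$$

$$T_a(Y)=\sum_{|\alpha|\le k}G_\alpha(R_a(Y))\frac{(Y-R_a(Y))^\alpha}{\alpha!},\qquad G=\sum_aw_aT_a,$$

where $\sigma^J$ acts on each coordinate. We choose $J$ and then $L$ below, both polylogarithmic and independent of $b$.

For $b$ uniform in $[0,\frac1{L+1})^D$, the grid $\tau(b+\mathbb Z^D/(L+1))$ has on average $|E|((L+1)/\tau)^D\le\tau(L+1)^D<1$ points in $E$. Fix $b$ for which it has none.

*Error.* We have $G-g_\delta=\sum_aw_a(T_a-g_\delta)$. Fix $Y\in K$ and $a$.

Suppose first that $Y/\tau-a$ is within $1/8$ of some $\nu\in\mathbb Z^D$ in every coordinate. The $G_\alpha$ have moderate $C^{k+1}$ norms. So for a polylogarithmic $J$, replacing $R_a$ by the constant $\tau(a+\nu)\notin E$ changes the derivatives of $T_a$ at $Y$ by at most $\zeta$, up to order $k$. Taylor's theorem then gives

$$|\partial^\alpha(T_a-g_\delta)(Y)|\le C(\delta^{-A}\tau^{k+1-|\alpha|}+\zeta).$$

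By the Leibniz rule, this summand contributes at most $CL^k(\delta^{-A}\tau+\zeta\tau^{-k})\le CL^k\eta^2$.

Otherwise, $w_a$ and its derivatives at $Y$ are at most $C(L/\tau)^k\cos^{2L-k}(\pi/8)$. Those of $T_a-g_\delta$ have a moderate bound independent of $L$. A polylogarithmic $L$ makes this contribution at most $\eta^2$.

The total is at most $C(L+1)^{D+k}\eta^2\le\eta$, and $G$ is cheap. ∎

**Theorem 2 (Rates).** *Let Assumption 1 hold. Suppose that $c>n$, or that $p<\infty$ and $kp<c$. As $\varepsilon\to0$, the one-block AttnPINN of Theorem 1 can be chosen with at most*

1. *$\log^C(1/\varepsilon)$ nonzero parameters, if $u$ is real analytic near $\overline\Omega$;*
2. *$\varepsilon^{-n/(r-k)}\log^C(1/\varepsilon)$ nonzero parameters, if $u$ is the restriction of a $C^r(\mathbb R^n)$ function with integer $r>k$.*

*In both cases the depths of the subnetworks and the logarithm of the largest weight are at most $\log^C(1/\varepsilon)$. The constant $C$ may depend on $u,u_p,S,\Omega,k,p$ and $r$.*

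*Proof.* By (6), there is $\delta_1=\varepsilon^{O(1)}$ such that $\|1-\chi_\delta\|_{W^{k,p}(\Omega)}\le\varepsilon$ for $\delta\le2\delta_1$. Let $\eta\le\delta_1$ be a high fixed power of $\varepsilon$, and let the cube $K$ contain a neighborhood of $\Phi(Q)$.

It suffices to find a network $G$ of the stated size, with moderate $C^{k+1}$ norm, such that $\|G\circ\Phi-u\|_{W^{k,p}}=O(\varepsilon)$. Indeed, Lemma 4 then replaces $\varphi$ by a cheap network at an additional error $\varepsilon$, and Lemma 1(3) applies.

(1) Multiply $u$ by a semialgebraic $C^{k+1}$ cutoff that equals $1$ on $\overline\Omega$ and has compact support in the domain of analyticity. The result $f$ is subanalytic. Lemmas 3, 6 and 4 give a cheap network $G$ within $2\eta$ of $E_\delta f$ in $C^k(K)$. On $\Omega$ we have $(E_\delta f)\circ\Phi=\chi_\delta u$, which is within $O(\varepsilon)$ of $u$.

(2) For $\nu\in\mathbb Z^n$ with $\tau\nu\in3Q$, let $P_\nu$ be the Taylor polynomial of $u$ of degree $r-1$ at $\tau\nu$. With $\lambda=(n+r+1)\log(1/\tau)$, set

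$$V=\sum_\nu\omega_\nu P_\nu,\qquad \omega_\nu(z)=\prod_i\tfrac12\big[\tanh\lambda(z_i/\tau-\nu_i+\tfrac12)-\tanh\lambda(z_i/\tau-\nu_i-\tfrac12)\big].$$

On $2Q$, the weights telescope to $1$ up to $O((\lambda/\tau)^ke^{-\lambda})$ in $C^k$. The same bound holds for $\omega_\nu$ and its derivatives where $|z/\tau-\nu|_\infty\ge1$. Taylor's theorem handles the at most $2^n$ remaining terms at each point. Hence

$$\|V-u\|_{C^k(2Q)}\le C\lambda^k\tau^{r-k}.$$

This is at most $\varepsilon$ for some $\tau$ with $\tau^{-n}\le\varepsilon^{-n/(r-k)}\log^C(1/\varepsilon)$.

Now put $X=E_\delta1$ and $Z=E_{\delta/3}\,\mathrm{id}$. By (7), $Z$ takes values in $Q$. Since $\chi_{\delta/3}=1$ on the support of $\chi_\delta$,

$$\big(X\cdot(V\circ Z)\big)\circ\Phi=\chi_\delta V.$$

This is within $O(\varepsilon)$ of $u$, because $\chi_\delta$ is bounded in $W^{k,p}(\Omega)$.

Lemma 6 gives cheap programs $(\tilde X,\tilde Z)$ within $\eta$ of $(X,Z)$ in $C^k(K)$. The $C^{k+1}$ norms of $X,Z,V$ are $\varepsilon^{-O(1)}$, with an exponent independent of $\eta$. So the replacement costs $O(\varepsilon)$ when $\eta$ is a high enough power of $\varepsilon$.

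Finally, $\tilde X\cdot(V\circ\tilde Z)$ is a sum of $O(\tau^{-n})$ uniformly cheap programs. Convert each by Lemma 4 with error $\varepsilon\tau^n$, and place the resulting networks in parallel. ∎

The exponent $n/(r-k)$ is the one obtained in [7] for the width of tanh networks that receive $(x,t)$ directly.

### 2.4 Sharpness

Here $c$ may be any integer. Call $h\ne0$ *extremal* if $c=q\rho(h)$, or if $c=qN-n$ and $h\notin S-S$.

**Theorem 3 (Necessity).** *Suppose $(k,p)$ is not admissible. Let $u\in W^{k,p}(\Omega)\cap C(\overline\Omega)$ satisfy $u(z_0)\ne u(z_0+h)$ for some extremal $h$ and some $z_0,z_0+h\in\Omega$. Then there is $t_0>0$ with the following property. For every $\varepsilon_p>0$, every depth and all sufficiently large widths of $u_p$, a nonempty open set of its parameters satisfies*

$$|u_p-u|<\varepsilon_p\ \text{ on }\Omega\cap\{t<t_0\},\qquad \inf\|u_{\rm Attn}-u\|_{W^{k,p}(\Omega)}>0.$$

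*The infimum is over all $M$, all sizes and all trainable parameters.*

If $c=qN-n$, every nonconstant $u$ in this space qualifies. Otherwise, provided $\Omega$ contains a ball of diameter greater than $\operatorname{diam}S$, only functions periodic under every extremal shift are excluded. For such stencils, (4) is therefore necessary and sufficient for Theorem 1.

*Proof.* Non-admissibility gives $c\le n$. Move $z_0$ slightly so that no point of $z_0+(S\cup(S+h))$ lies on $\{t=0\}$. Choose $t_0$ so that these points all have $|t|>2t_0$. A smooth $v$ can have arbitrary values and first derivatives at these points while satisfying $|v-u|<\varepsilon_p/2$ on $\Omega\cap\{t<t_0\}$. We set the values to zero and choose the derivatives as follows.

*Case 1: $c=q\rho(h)$.* Choose $\mu$ so that (5) has rank $\rho(h)$. With $v$ in place of $u_p$, this is a system of $c\le n$ independent scalar equations, solved by $z_0$. By independence, each partial derivative of the system at $z_0$ can be prescribed freely. Make its differential surjective, and add the equations $z'=z+h$.

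*Case 2: $c=qN-n$ and $h\notin S-S$.* The $2N$ sample points are distinct. So the differentials of $F(z)=(v(z+s_j))_{j\le N}$ at $z_0$ and $z_0+h$ can be prescribed independently. Consider the system $F(z)=F(z')$. If $n\le qN\le2n$, choose both differentials injective, with ranges that together span $\mathbb R^{qN}$. If $qN<n$, choose both to be the projection onto the first $qN$ coordinates, and add the equations $z_i'=z_i+h_i$ for $i>qN$.

In each case the system in $(z,z')$ has a surjective differential at $(z_0,z_0+h)$. Its kernel has dimension $n-\max\{c,0\}$ and projects injectively to both factors. By the implicit function theorem, a nearby solution with these properties persists when $v$ is replaced by any smooth $u_p$ that is close enough in $C^1$ on a large cube. By [24], with approximate identity maps in the extra layers, such $u_p$ form a nonempty open parameter set at each depth and all large widths.

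For each such $u_p$ we obtain a small manifold $\Gamma\subset\Omega\times\Omega$ of dimension $n-\max\{c,0\}$, both of whose projections are embeddings. On $\Gamma$ we have $\Phi(z)=\Phi(z')$ and $|u(z)-u(z')|\ge\gamma>0$. By Lemma 1, every error $e=u_{\rm Attn}-u$ satisfies

$$|e(z)|+|e(z')|\ge\gamma\quad\text{on }\Gamma. \tag{8}$$

If $p=\infty$, this is the conclusion. If $c\le0$, integrate (8) and change variables. Otherwise $kp>c\ge1$. Then restriction from $W^{k,p}(\Omega)$ to $L^p$ of a compact piece of a smooth codimension-$c$ submanifold is bounded, and for $c=n$ this is the Sobolev embedding [25, Theorem 4.12]. Apply this to both projections in (8). ∎

## 3 Consequences for model equations

### 3.1 Least context lengths

For $\mathcal G_1$, the offset $s_1$ is an endpoint of the stencil. The largest overlap $|S'\cap(S'+h)|$ is $N-2$, attained at $h=(0,\Delta t)$. Therefore

$$c=\min\{qN-d-1,\ 2q\}.$$

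The cap $2q$ has a simple cause. Two consecutive windows are indistinguishable as soon as

$$u_p(x,t-\Delta t)=u_p(x,t-2\Delta t)=u_p(x,t-(N+1)\Delta t),$$

which is two equations whatever $N$ is.

For the dyadic stencil $s_j=(0,-2^{j-1}\Delta t)$, all nonzero differences are distinct. So $\rho\ge N-1$, and $c=N-d-1$ when $q=1$.

**Table 1.** Least $N$ that gives convergence for almost every pre-trained network, for $q=1$, $d\ge1$ and $\Delta t<T$.

| Norm | Equal spacing $\mathcal G_1$ | Dyadic spacing |
|---|---|---|
| $L^p$, $1<p<\infty$ | $d+2$ | $d+2$ |
| $H^1$ | $d+3$ | $d+3$ |
| $H^k$, $k\ge2$ | no $N$ suffices | $\min\{d+1+2k,\ 2d+3\}$ |
| $C^k$, $k\ge0$ | no $N$ suffices | $2d+3$ |

No stencil improves on the last column, since $c\le N-d-1$ always.

### 3.2 Examples

**Example 1: the convection equation.** Take $u_t+\beta u_x=0$ with periodic boundary conditions and $u=\sin(x-\beta t)$. Use $\mathcal G_1$ under Assumption 1. With $N=3$, Theorem 2 gives $L^2$ error $\varepsilon$ using polylogarithmically many parameters.

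With $N\ge4$, Theorem 1 gives $H^1$ convergence, so $\inf\mathcal L=0$ by the trace theorem. Characteristics cross the boundary a bounded number of times, and integration along them gives $\|u_{\rm Attn}-u\|_{L^2}^2\le C\mathcal L$. Hence every minimizing sequence converges to $u$.

**Example 2: the heat equation.** Take $u_t=u_{xx}$ on $(0,\pi)\times(0,T)$ with Dirichlet data, $u=e^{-t}\sin x$ and $\Delta t<T$.

At a fixed interior point $z$, the kernels in Green's representation are square integrable. The initial and boundary kernels are bounded. The source kernel has squared spatial $L^2$ norm $O(s^{-1/2})$ at time lag $s$. Therefore $|u_{\rm Attn}(z)-u(z)|\le C_z\sqrt{\mathcal L}$.

For $\mathcal G_1$ and any $N$, the pair $(0,\infty)$ is not admissible. So (8) shows that **the loss itself has a positive infimum** for each pre-trained network in the open set of Theorem 3.

For the dyadic stencil with $N=5$, we have $c=3>n$. Under Assumption 1, one block and polylogarithmically many parameters then give $\mathcal L\le\varepsilon$.

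**Example 3: nonlinear equations and systems.** Suppose $c>n$, the solution is $C^k$ up to the boundary, and the operators in (1) are continuous functions of derivatives of order at most $k$. Theorem 1 with $p=\infty$ then gives $\inf\mathcal L=0$.

The condition $c>n$ holds for $\mathcal G_1$ with $N=3$ for the Lorenz system ($q=3$, $n=1$), the one-dimensional NLS equation ($q=2$, $n=2$), and the planar Navier–Stokes equations in velocity and pressure ($q=3$, $n=3$). For the one-dimensional Burgers and Allen–Cahn equations, it holds with five dyadic delays.

## 4 Discussion

### 4.1 Algorithm analysis

**Effect of $N$ and $M$.** The generic convergence threshold depends on the stencil through $c$ and does not depend on $M$. Additional blocks cannot separate two points whose windows collide. They may still help optimization or reduce constants.

**Cost.** Like (2), our positive results assert that good parameters exist. They do not show that an optimizer finds them. The constants depend on $u_p$ and are not claimed to be uniform as $\Delta t\to0$. The power of the logarithm in Theorem 2 is not explicit.

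### 4.2 Summary

For almost every pre-trained network, one attention block converges in $W^{k,p}$ under condition (4), with no error floor from the time step or from pre-training. The condition is sharp. Away from the endpoint $kp=c\le n$, recovering position from the tokens costs only logarithmic factors.

### 4.3 Future work

We have not determined the rate at the endpoint $kp=c\le n$. It also remains to find which stencils give the best constants, and to analyze gradient-based training.
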